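# Optimal Compression of Linear MDPs for Offline Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a linear MDP, or of an offline dataset drawn from it, must be kept to solve constrained reinforcement learning (RL) problems whose rewards and thresholds are specified later. Let $d$ be the feature dimension, $H$ the effective horizon and $\epsilon$ the accuracy in normalized value. We show that the answer is $\widetilde\Theta(d^2H/\epsilon^2)$ once $d\gtrsim\log(H/\epsilon)$ and $\epsilon\lesssim 1/\log H$. Every linear MDP, however large, can be replaced by a reweighted MDP on this many of its states, for all linear rewards and constraints at once. It can also be described by this many bits, and such a description can be formed from offline data under partial coverage. Conversely, no summary of any kind is smaller, even if it is written with full knowledge of the MDP. The lower bound implies that linear MDPs, unlike tabular MDPs and linear regression, have no small sufficient statistic. Even for a single known reward, a learner that reads its data in two batches must carry $\widetilde\Omega(dH/\epsilon^2)$ bits between them.

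## 1 Introduction

We study the compression of logged experience for offline constrained RL. A dataset is often collected once and used many times, as objectives change and safety requirements are added. We would like to replace it by a small summary from which all these problems can be solved. Selected transitions, synthetic datasets and learned models are all summaries in this sense.

In two basic settings this is easy. Linear regression needs only a Gram matrix and a vector, and a tabular MDP needs only transition counts. Their sizes depend logarithmically on the horizon and the accuracy. Linear MDPs [12] combine the two settings, but their transition kernels are nonparametric. A Bellman backup maximizes over actions separately at each next state, so algorithms typically store every transition.

The primal-dual algorithm of Hong and Tewari [11] suggests that much less could suffice. It rewrites the feature occupancy in terms of a barycentric spanner of $d$ data points and evaluates the Bellman flow on those points. However, a spanner reproduces the features of the data and not their next states. This leads to our question: *how many transitions, or how many bits, does it take to carry the Bellman flow of a linear MDP?*

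We answer the question up to logarithmic factors in all of $d$, $H$ and $\epsilon$. To our knowledge, these are the first matching bounds on the description size of linear MDPs.

**Table 1: Sizes of summaries of a linear MDP, omitting logarithmic factors**

| Summary | Built from | Guarantee | Size |
|---|---|---|---|
| Raw dataset [11] | Offline data | One constrained task | $(C^*)^2d^3H^2\epsilon^{-2}$ transitions |
| Raw dataset [22] | Offline data | One unconstrained task | $(C^*)^2d^2H^2\epsilon^{-2}$ transitions |
| Emulator [8] | Online data | Certain Bellman backups | Polynomial |
| Sparsifier (**Theorem 7**) | Model | All constrained tasks | $d^2H\epsilon^{-2}$ states |
| Layered coreset (**Theorem 8**) | Model | All constrained tasks | $d^2H\epsilon^{-2}$ bits |
| Pessimistic coreset (**Theorem 10**) | Offline data | All covered constrained tasks | $d^2H\epsilon^{-2}$ bits |
| Lower bound (**Theorem 9**) | Anything | All covered unconstrained tasks | $d\min\{C^*,d\}H\epsilon^{-2}$ bits |

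### 1.1 Related Work

Table 1 compares our results with earlier ones. The first two rows give the sample sizes stated in the cited papers. The coefficient $C^*$ is the concentrability coefficient, except in the second row, where it is the feature coverage ratio.

**Offline RL with Linear MDPs.** Gabbianelli et al. [7], Hong and Tewari [11] and Neu and Okolo [22] study the discounted setting under partial coverage. Constrained problems are also studied in [4, 17, 21]. These works bound the number of samples to be collected. A sample lower bound says nothing about storage, as the tabular case shows. Our bound turns out to have the same order as the minimax sample complexity with a generative model [16].

We use no result of [11]. Its spanner conversion needs coefficients $n$ times larger than those in its definition in order to preserve the feature occupancy, so it does not yield a summary of size $d$.

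**Succinct Models and Coresets.** The closest work is that of Golowich, Moitra and Rohatgi [8]. They construct polynomial-size *emulators*, which approximate certain Bellman backups in sparse finite-horizon linear MDPs. Our sparsifier is an exact transition kernel with the original features, and its size is optimal. Planning on randomly drawn states goes back to Rust [23]. Our notion of a model is an approximate form of value equivalence [9]. Optimal designs [19] and online subsampling [18] select informative state-action pairs, whereas our difficulty lies in the next states. Memory lower bounds for continual supervised learning appear in [5].

**Subspace Sketches.** Our upper bounds borrow change of density, multiscale approximation and repeated halving from the theory of embeddings into $\ell_1^m$ [3, 24, 25]. We combine them with the total variance argument of [2]. Our lower bound uses the spectrum of a kernel on the hypercube, an idea of Li, Wang and Woodruff [20], to obtain the factor $\epsilon^{-2}$. The factor $H$ comes from a new optimal stopping construction.

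## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The notations $\widetilde{\mathcal O}$ and $\widetilde\Omega$ hide polylogarithmic factors in $d,H,1/\epsilon,|\mathcal S|,|\mathcal A|$ and, where present, $n$ and $1/\delta$.

We consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P$, discount factor $\gamma$ and initial state $s_0$. Let $H=1/(1-\gamma)$ and $\mathcal X=\mathcal S\times\mathcal A$. For $x\in\mathcal X$, write $Pf(x)=\sum_sP(s|x)f(s)$. The *support* of $P$ is the set of states $s$ with $P(s|x)>0$ for some $x$.

All values are normalized. In particular,
$$J_r^P(\pi)=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\Big],$$
and the Bellman equation reads $Q^\pi=(1-\gamma)r+\gamma PV^\pi$. The normalized occupancy measure $\mu^\pi$ satisfies, for every $f:\mathcal S\to\mathbb R$, the flow equation
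$$\mathbb E_{\mu^\pi}[f(s)]=(1-\gamma)f(s_0)+\gamma\,\mathbb E_{\mu^\pi}[Pf(s,a)].\tag{1}$$
A mixture policy draws one policy at the start and follows it throughout.

### 2.1 Linear MDP

**Assumption 1 (Linear MDP).** For a known map $\varphi:\mathcal X\to\mathbb R^d$ and some $\psi:\mathcal S\to\mathbb R^d$, we have $P(s|x)=\langle\varphi(x),\psi(s)\rangle$.

We call such a kernel *linear*. We need no norm bounds on $\varphi$ or $\psi$. Let $\mathcal Q$ be the space of functions $\langle\varphi(\cdot),\theta\rangle$. It contains $Pf$ for every $f$, and hence the constants. A *reward* is a member of $\mathcal Q$ with values in $[0,1]$.

A *task* consists of rewards $r_0,\dots,r_I$ and thresholds $\tau_1,\dots,\tau_I$ for which the following problem is feasible:
$$\max_\pi\ J^P_{r_0}(\pi)\quad\text{subject to}\quad J^P_{r_i}(\pi)\ge\tau_i,\quad i\in[I].$$
The number $I\ge0$ is arbitrary. Let $\pi^*$ be an optimal policy. A policy $\pi$ *$\epsilon$-solves* the task if $J^P_{r_0}(\pi)\ge J^P_{r_0}(\pi^*)-\epsilon$ and $J^P_{r_i}(\pi)\ge\tau_i-\epsilon$ for all $i$.

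The *greedy policy* of $Q\in\mathcal Q$ selects the first maximizer of $Q(s,\cdot)$ in a fixed order of the actions. Let $\Pi$ be the set of greedy policies, and define
$$\mathcal V=\{s\mapsto Q(s,\pi(s)):\ Q\in\mathcal Q,\ 0\le Q\le1,\ \pi\in\Pi\}.$$
This class contains the value function of every greedy policy for every reward.

**Definition 1.** A kernel $\widetilde P$ is an *$\epsilon$-model* of $P$ if $|J_r^{\widetilde P}(\pi)-J_r^P(\pi)|\le\epsilon$ for all rewards $r$ and all $\pi\in\Pi$. It need only be defined on the states that it reaches from $s_0$.

One such model serves all tasks, without Slater's condition. See Appendix A for a proof.

**Lemma 2.** Let $\widetilde P$ be an $\epsilon$-model of a linear kernel $P$. Given a task, maximize $J_{r_0}^{\widetilde P}$ over mixtures of greedy policies subject to $J_{r_i}^{\widetilde P}\ge\tau_i-\epsilon$ for $i\in[I]$. This problem is feasible, and each of its solutions $2\epsilon$-solves the task.

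### 2.2 Offline Learning and Summaries

An offline dataset consists of $n$ independent transitions $(x_k,s_k')$ with $x_k\sim\mu_B$ and $s_k'\sim P(\cdot|x_k)$. A task is *$C^*$-covered* if it has an optimal policy with $\mu^{\pi^*}\le C^*\mu_B$.

A *summary* is a bit string that an encoder produces from the dataset or from $P$. A decoder receives the summary and a task, and returns a policy. Both know $\mathcal S,\mathcal A,\varphi,\gamma,s_0$, and they may share randomness. The size of a summary is its maximum length.

## 3 Algorithm Design

We split $P$ into nonnegative pieces and keep a random sample of them. This section develops the construction, with proofs in Appendices B and D. Throughout, $P$ is linear and its support has at most $N$ states. We let $\mathcal X_0$ be the set of pairs whose state is $s_0$ or lies in the support.

### 3.1 Analysis

Sampling produces a nonnegative matrix $\widehat P$ whose rows need not sum to one. Given $x$ and $V$, put $g=V-PV(x)$ and $\sigma^2=Pg^2(x)$. We aim for
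$$|\widehat Pg(x)|\le\kappa\sigma+\kappa^2,\qquad|\widehat Pg^2(x)-\sigma^2|\le\kappa\sigma+\kappa^2\qquad\text{for all }x\in\mathcal X_0,\ V\in\mathcal V.\tag{2}$$
Errors of this form accumulate by a factor of only $\sqrt H$. This remains true after a small multiplicative correction of the entries.

**Lemma 3.** Let $\widehat P\ge0$ satisfy (2) and vanish outside the support of $P$. Let $\widetilde P$ be a kernel with $|\widehat P-\widetilde P|\le\kappa\widetilde P$ entrywise on the rows in $\mathcal X_0$. If $\kappa\sqrt H\le1/9$, then $\widetilde P$ is a $6\kappa\sqrt H$-model of $P$.

### 3.2 Bounding the Sampling Error

A *piece* $e$ consists of a state $s_e$ in the support, a bound $b_e>0$ and a function $h_e:\mathcal X_0\to[0,b_e]$. Given finitely many pieces, let $B=\sum_eb_e$ and $P^-(s|x)=\sum_{e:s_e=s}h_e(x)$. Draw $e_1,\dots,e_m$ independently with probabilities $b_e/B$, and set
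$$\widehat P(s|x)=\frac Bm\sum_{l:\,s_{e_l}=s}\frac{h_{e_l}(x)}{b_{e_l}},\qquad\kappa=c_0\sqrt{\frac{Bd\log(mN|\mathcal A|)}m},\tag{3}$$
where $m\ge2$ and $c_0$ is a large absolute constant.

**Lemma 4.** Suppose that $P^-\le P$, that every row of $P-P^-$ sums to at most $1/m$, and that $\kappa\le1$. With probability at least $1-1/m$, condition (2) holds and $|\widehat P1-1|\le\kappa$ on $\mathcal X_0$.

### 3.3 Bounding the Number of States

To make $B$ small, we take a barycentric spanner on the side of the next states. Let $E\subseteq\mathbb R^{\mathcal S}$ be the span of the rows $P(\cdot|x)$, $x\in\mathcal X$. By [1], the $\ell_1$ unit ball of $E$ contains at most $d$ vectors $\nu_i$ that represent each of its points with coefficients in $[-2,2]$. Set $b_s=2\sum_i|\nu_i(s)|$. Then
$$\sum_sb_s\le2d,\qquad|\nu(s)|\le b_s\|\nu\|_1\quad\text{for all }\nu\in E.\tag{4}$$

We use one piece $h_s=P(s|\cdot)$ for each state in the support. Then $\widehat P(s|x)=\widehat w_sP(s|x)$ for weights $\widehat w$ with at most $m$ nonzero entries. Dividing each row by its sum would change the features. Instead, one adjustment of the weights normalizes all rows at once.

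**Lemma 5.** Suppose $\kappa\le1$. With probability at least $1-1/m$, there are weights $w$ with $|w_s-\widehat w_s|\le\frac\kappa2\widehat w_s$ for all $s$ and $\sum_sw_sP(s|x)=1$ for all $x\in\mathcal X$.

### 3.4 Bounding the Number of Bits

Storing $\psi(s)$ for every retained state would cost an extra factor $d$. To avoid it, we split each function $P(s|\cdot)$ into layers. Thick layers are sampled often but have short descriptions. Thin layers have long descriptions but are sampled rarely.

The Kiefer–Wolfowitz theorem [15] gives a distribution $\rho$ on $\mathcal X_0$ with two properties. The matrix $\Lambda_\rho=\mathbb E_\rho[\varphi\varphi^T]$ has range $\operatorname{span}\varphi(\mathcal X_0)$, and $K(x,y)=\varphi(x)^T\Lambda_\rho^\dagger\varphi(y)$ satisfies $K(x,x)\le d$ on $\mathcal X_0$. We fix a rule that chooses $\rho$ from $\mathcal X_0$. Let $\iota=\lceil\log(4|\mathcal X_0|)\rceil$.

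**Lemma 6.** Let $f\in\mathcal Q$ be nonnegative with $\mathbb E_\rho f\le p$, where $p>0$, and put $t_j=dp2^{-j}$. There are functions $0=f_0\le f_1\le\dots\le f$ on $\mathcal X_0$ with $f-f_j\le t_j$. The functions $f_0,\dots,f_{j+1}$ are determined by $p$ and a list of at most $128\cdot2^j\iota$ symbols. Each symbol is either blank or a pair $y\in\mathcal X_0$ with $f(y)>0$.

The layer $f_{j+1}-f_j$ is sampled with probability proportional to $t_j$. Hence every scale contributes about the same expected description length.

## 4 Algorithm and Main Results

> **Algorithm 1: Sparsification of a Linear MDP**
>
> **Input:** Linear kernel $P$, target size $m$.
>
> **Initialize:** $T\leftarrow$ the least nonnegative integer with $2^Tm\ge|\mathcal S|$.
>
> **For** $t=T-1,\dots,0$:
> 1. Compute bounds $b_s$ satisfying (4) for the current kernel.
> 2. Draw $2^tm$ states with probabilities proportional to $b_s$ and form $\widehat w$.
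> 3. Find weights $w$ as in Lemma 5 by linear programming.
> 4. Set $P(s|x)\leftarrow w_sP(s|x)$.
>
> **Return:** $P$.

The algorithm halves the bound on the support in each round. This removes the dependence on the original number of states from (3).

**Theorem 7.** For every linear kernel $P$ and every $\epsilon\in(0,1)$, there are weights $w\ge0$ with at most
$$m=\mathcal O\Big(\frac{d^2H}{\epsilon^2}\log\frac{2dH|\mathcal A|}{\epsilon}\Big)$$
nonzero entries such that $w_sP(s|x)$ is a linear kernel and an $\epsilon$-model of $P$. Algorithm 1 finds them with probability at least $1-4/m$.

We call such a reweighted kernel a *sparsifier*. It reduces every task to planning in one tabular MDP with $m+1$ states. The planning time is polynomial and does not depend on $|\mathcal S|$ (Appendix C). Applying the layers of Lemma 6 to a sparsifier gives the same bound in bits.

**Theorem 8.** Every linear kernel has an $\epsilon$-model that is determined by $\widetilde{\mathcal O}(d^2H/\epsilon^2)$ transitions of positive probability and as many additional bits. Hence a summary of $\widetilde{\mathcal O}(d^2H/\epsilon^2)$ bits $\epsilon$-solves all tasks.

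### 4.1 Result on Lower Bounds

The next theorem shows that both bounds are optimal. It places no restriction on the form of the summary or on computation.

**Theorem 9.** There is an absolute constant $c>0$ with the following property. Let $\gamma\ge1/2$, $\epsilon\le c/\log H$, $d\ge c^{-1}\log(H/\epsilon)$ and $C^*\ge16$. There are a feature map with $|\mathcal S|=\operatorname{poly}(d,H,1/\epsilon)$ and $|\mathcal A|\le d$, a distribution $\mu_B$, a family $\mathcal F$ of linear kernels and a number
$$M=\Omega\Big(\frac{d\min\{C^*,d\}\,H}{\epsilon^2\log^9(H/\epsilon)}\Big)$$
such that:

**(a)** Suppose that for each $P\in\mathcal F$, with probability at least $1/2$, a summary $\epsilon$-solves all $C^*$-covered unconstrained tasks. Then it has $\Omega(M)$ bits, even if the encoder knows $P$.

**(b)** A dataset of $\mathcal O(M\log M)$ transitions from $\mu_B$ identifies $P\in\mathcal F$ with probability at least $1/2$.

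**(c)** For some $P\in\mathcal F$, every sparsifier that is an $\epsilon/4$-model has $\widetilde\Omega(M)$ states.

By (a) and (b), a dataset that is just large enough to identify the MDP cannot be compressed by more than logarithmic factors. Taking $C^*=4d$ matches Theorems 7 and 8.

The factor $H$ arises because an agent can wait. In our instances it sees a stream of random offers and may accept one. The reward makes only about a $1/H$ fraction of the offers attractive. The agent has time to wait for these, so their distribution must be known to relative accuracy about $\epsilon$. The encoder does not know which fraction will matter and has to describe all of them. See Appendix E for details.

Some condition relating $d$ and $H$ is necessary. Storing one optimal policy for each of the at most $(3/\epsilon)^d$ rewards in an $\epsilon$-net $2\epsilon$-solves all unconstrained tasks, whatever the horizon.

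## 5 Extension to Offline Constrained RL

We now give the encoder only a dataset. It fits a linear kernel and sends each state-action pair to a worthless absorbing state with a probability that reflects its uncertainty. This combines the absorbing state of [14] with the elliptical penalty of [13]. The resulting MDP is pessimistic for all rewards at once and is linear in dimension $d+1$, so Theorem 8 applies.

**Theorem 10.** Under Assumption 1, there is an encoder that maps a dataset to $\widetilde{\mathcal O}(d^2H/\epsilon^2)$ bits with the following guarantee. For every $C^*$, once $n$ exceeds a threshold of order $\widetilde{\mathcal O}(C^*d^2H^2/\epsilon^2)$, the summary $\epsilon$-solves all $C^*$-covered tasks with probability at least $1-\delta$. Neither the encoder nor the decoder needs to know $C^*$ or $\mu_B$.

By Theorem 9, this size is optimal for $C^*=\Omega(d)$. Beyond that point, poorer coverage calls for more data but, up to logarithmic factors, no more storage.

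Storage is also an obstacle when there is only one task. Later data can change the values of states, and this has the same effect as changing the reward.

**Theorem 11.** Let $\gamma,\epsilon,d$ be as in Theorem 9. There are a family of linear MDPs, with dimension $2d+2$, discount factor $\sqrt\gamma$ and one known reward, and distributions $\mu_1,\mu_2$ with the following properties. The task is $\mathcal O(d)$-covered by $(\mu_1+\mu_2)/2$. Suppose a learner reads a batch from $\mu_1$, then a batch from $\mu_2$, and returns an $\epsilon/4$-optimal policy with probability at least $2/3$ on every member. Then it carries $\widetilde\Omega(dH/\epsilon^2)$ bits between the batches, whatever their sizes.

With one-hot features, $\mathcal O(d^2\log n)$ bits of transition counts would suffice. See Appendix F for the proofs of both theorems.

## 6 Conclusion

We have shown that $\widetilde\Theta(d^2H/\epsilon^2)$ states, and the same number of bits, are necessary and sufficient to represent a linear MDP for all constrained tasks. Two questions remain open. First, Theorem 7 is computationally efficient given the model, but Theorems 8 and 10 bound only the size. We do not know whether the optimal size can be reached from data in polynomial time. Second, for $C^*\ll d$ our offline upper and lower bounds differ by a factor $d/C^*$.

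## A Covering

**Proof of Lemma 2.** Let $\lambda^\pi=\mathbb E_{\mu^\pi}[\varphi]$. For any $\theta\in\mathbb R^d$, the optimal action value function for the payoff $\langle\varphi,\theta\rangle$ lies in $\mathcal Q$. Its greedy policy maximizes $\langle\theta,\lambda^\pi\rangle$ over all policies. Hence no hyperplane strictly separates $\lambda^{\pi^*}$ from the finite set $\{\lambda^\pi:\pi\in\Pi\}$.

It follows that some mixture of greedy policies has the same value as $\pi^*$ under $P$ for every reward. This mixture is feasible for the problem in the lemma, with objective value at least $J_{r_0}^P(\pi^*)-\epsilon$. Passing from $\widetilde P$ back to $P$ changes each value of a solution by at most $\epsilon$. ∎

**Lemma 12.** For $\eta\le1$, the restriction of $\mathcal V$ to any $N$ states has an $\eta$-net in the supremum norm of size at most $(N|\mathcal A|^2+1)^d(3/\eta)^d$.

**Proof.** On these states, a greedy policy is determined by the signs of $k=N\binom{|\mathcal A|}2$ linear forms in its parameter. The number of sign patterns in $\{-,0,+\}^k$ is at most $\sum_{i\le d}2^i\binom ki\le(2k+1)^d$. The set $\{Q\in\mathcal Q:0\le Q\le1\}$ lies in the unit ball of a normed space of dimension at most $d$. It therefore has an $\eta$-net of size at most $(3/\eta)^d$. ∎

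## B Concentration Inequalities

We use Bernstein's inequality in the following form. Let $\bar Y$ be the average of $m$ independent copies of $Y$, where $|Y|\le R$ and $\mathbb EY^2\le v$. With probability at least $1-2e^{-u}$,
$$|\bar Y-\mathbb EY|\le\sqrt{2vu/m}+2Ru/m.\tag{5}$$

### B.1 Proof of Lemma 4

Fix $x\in\mathcal X_0$ and a function $f$ with $|f|\le1$. Then $\widehat Pf(x)$ is an average of copies of $Y=Bh_e(x)f(s_e)/b_e$. We have $|Y|\le B$ and $\mathbb EY^2\le B\,Pf^2(x)$. The mean $\mathbb EY=P^-f(x)$ is within $1/m$ of $Pf(x)$.

Apply (5) to $f=1$, $f=g$ and $f=g^2$, for every $x\in\mathcal X_0$ and every $V$ in a $1/m$-net of $\mathcal V$ on the support. By Lemma 12, the choice $u=\mathcal O(d\log(mN|\mathcal A|))$ makes the total failure probability at most $1/m$. Note that $Pg^4(x)\le\sigma^2$ and $B\ge1-1/m\ge1/2$. On the net, both left-hand sides of (2) are therefore at most
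$$\sigma\sqrt{2Bu/m}+\mathcal O(Bu/m).$$
The same bound with $\sigma=1$ holds for $|\widehat P1-1|$.

Passing from the net to $\mathcal V$ changes $g$ and $\sigma$ by at most $2/m$, and $g^2$ by at most $4/m$. Since $\widehat P1\le B$, this affects only the term $\mathcal O(Bu/m)$. The claim follows for large $c_0$. ∎

### B.2 Proof of Lemma 5

Let $\nu\in E$ with $\|\nu\|_1=1$, and draw $s$ with probability $b_s/B$. By (4), the variables $B\nu(s)/b_s$ and $B|\nu(s)|/b_s$ are bounded by $B$ and have second moment at most $B$.

Apply (5) to both, on a $1/m$-net of the unit sphere of $E$ of size at most $(3m)^d$. Since $\sum_s\widehat w_sb_s=B$, inequality (4) shows that passing from the net to the sphere costs $\mathcal O(B/m)$. For large $c_0$, with probability at least $1-1/m$, all $\nu\in E$ satisfy
$$\Big|\sum_s(1-\widehat w_s)\nu(s)\Big|\le\frac\kappa4\|\nu\|_1,\qquad\sum_s\widehat w_s|\nu(s)|\ge\frac12\|\nu\|_1.$$

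Thus the functional $\nu\mapsto\sum_s(1-\widehat w_s)\nu(s)$ on $E$ is dominated by the seminorm $\frac\kappa2\sum_s\widehat w_s|\nu(s)|$. By the Hahn–Banach theorem, it extends to a dominated functional $\nu\mapsto\sum_s\delta_s\nu(s)$ on $\mathbb R^{\mathcal S}$. Testing on coordinate vectors gives $|\delta_s|\le\frac\kappa2\widehat w_s$.

The weights $w=\widehat w+\delta$ satisfy $\sum_sw_s\nu(s)=\sum_s\nu(s)$ for all $\nu\in E$. This applies in particular to the rows of $P$. ∎

### B.3 Proof of Lemma 6

Write $(Kh)(x)=\mathbb E_{y\sim\rho}[K(x,y)h(y)]$. On $\mathcal X_0$ we have
$$Kf=f,\qquad|K(x,y)|\le d,\qquad\mathbb E_{y\sim\rho}[K(x,y)^2]=K(x,x)\le d.$$
In particular, $f\le dp=t_0$.

Suppose $f_j$ has been constructed, and let $h=f-f_j$. Then $0\le h\le t_j$ and $\mathbb E_\rho h\le p$. Draw a symbol that equals $y$ with probability $\rho(y)h(y)/p$ and is blank otherwise. Let $Y_x=pK(x,y)$, with $Y_x=0$ for a blank. Then
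$$\mathbb EY_x=(Kh)(x),\qquad|Y_x|\le dp=2^jt_j,\qquad\mathbb EY_x^2\le p\,t_jd=2^jt_j^2.$$

Take $64\cdot2^j\iota$ independent symbols and apply (5) with $u=\iota$. With positive probability, all $x\in\mathcal X_0$ satisfy
$$|\bar Y_x-(Kh)(x)|\le t_j\big(\sqrt{2/64}+2/64\big)\le t_j/4.$$
Fix such symbols and define
$$\widehat f(x)=(Kf_j)(x)+\bar Y_x,\qquad f_{j+1}=\max\{f_j,\ \widehat f-t_j/4\}.$$
Since $f=Kf_j+Kh$, we have $|\widehat f-f|\le t_j/4$. Hence $f-t_j/2\le f_{j+1}\le f$.

The number of symbols used so far is $\sum_{i\le j}64\cdot2^i\iota\le128\cdot2^j\iota$. Every nonblank symbol $y$ has $f(y)\ge h(y)>0$. ∎

## C Computational Efficiency

Suppose the input is rational. Each round of Algorithm 1 computes a 2-approximate barycentric spanner, which takes polynomially many linear optimizations over the unit ball of $E$ [1]. These optimizations and the adjustment of the weights are linear programs. The algorithm thus runs in time polynomial in the size of the given model.

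For a sparsifier $\widetilde P$, the problem in Lemma 2 is a linear program with one variable per greedy policy and $I+1$ constraints. To separate over its dual, one maximizes the value of a payoff $r_0+\sum_iy_ir_i$. We solve the tabular MDP on $s_0$ and the $m$ retained states to obtain $V^*$. We then return the greedy policy of
$$(1-\gamma)\Big(r_0+\sum_iy_ir_i\Big)+\gamma\Big\langle\varphi,\ \sum_sw_s\psi(s)V^*(s)\Big\rangle.$$
This policy is defined on all of $\mathcal S$ by a vector in $\mathbb R^d$. The ellipsoid method [10] therefore finds an optimal mixture in time polynomial in $m,|\mathcal A|,d,I$ and the bit length of the numbers.

## D Details in the Known-Model Setting

### D.1 Proof of Lemma 3

Since $\kappa<1$, the kernel $\widetilde P$ vanishes wherever $\widehat P$ does. It therefore visits only pairs in $\mathcal X_0$.

Fix a reward $r$ and a policy $\pi\in\Pi$. Let $V\in\mathcal V$ be the value function under $P$. For each $x\in\mathcal X_0$, put
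$$\Delta=(\widetilde P-P)V(x)=\widetilde Pg(x),\qquad\widetilde\sigma^2=\widetilde Pg^2(x).$$
The second part of (2) and $\widehat P\le2\widetilde P$ give
$$\sigma^2\le2\widetilde\sigma^2+\kappa\sigma+\kappa^2\le2\widetilde\sigma^2+\tfrac12\sigma^2+\tfrac32\kappa^2.$$
Hence $\sigma\le2\widetilde\sigma+2\kappa$. The first part of (2) now gives
$$|\Delta|\le\kappa\sigma+\kappa^2+\kappa\widetilde P|g|(x)\le3\kappa\widetilde\sigma+3\kappa^2.\tag{6}$$

Let $\widetilde{\mathbb E}$ denote expectation under the occupancy measure of $\pi$ in $\widetilde P$. The flow equation (1) with $f=V$, together with the Bellman equation, gives
$$J_r^{\widetilde P}(\pi)-J_r^P(\pi)=\gamma H\,\widetilde{\mathbb E}\Delta.$$
It suffices to bound $D=\gamma H\,\widetilde{\mathbb E}|\Delta|$.

We have $\widetilde\sigma^2=\widetilde PV^2-(PV)^2-2\Delta\,PV$. Equation (1) with $f=V^2$ gives $\gamma\widetilde{\mathbb E}[\widetilde PV^2]\le\widetilde{\mathbb E}[V^2]$. Therefore
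$$\gamma\widetilde{\mathbb E}\widetilde\sigma^2\le\widetilde{\mathbb E}\big[V^2-(\gamma PV)^2\big]+\frac{2D}H\le\frac{2(1+D)}H,$$
where the last step uses $V^2-(\gamma PV)^2=(1-\gamma)r\,(V+\gamma PV)\le2/H$.

Put $z=\kappa\sqrt H\le1/9$. By (6), the Cauchy–Schwarz inequality and $\sqrt{2(1+D)}\le(3+D)/2$,
$$D\le3z\sqrt{2(1+D)}+3z^2\le\tfrac92z+\tfrac16D+\tfrac13z.$$
Thus $D\le6z$. ∎

### D.2 Proof of Theorem 7

Round $t$ draws $m_t=2^tm$ states from a support of size at most $2m_t$, with $B\le2d$. Let $\kappa_t$ be given by (3). With probability at least $1-2/m_t$, the conclusions of Lemmas 4 and 5 both hold.

In that case $w\ge\widehat w/2$, so $|w-\widehat w|\le\kappa_tw$. By Lemma 3, the new kernel is a $6\kappa_t\sqrt H$-model of the old one. It is linear with the same features, and its support has at most $m_t$ states.

The rewards and the class $\Pi$ depend only on the features. The errors of the rounds therefore add up, to
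$$\sum_{t\ge0}\mathcal O\Bigg(\sqrt{\frac{d^2H\,(t+\log(m|\mathcal A|))}{2^tm}}\Bigg)=\mathcal O\Bigg(\sqrt{\frac{d^2H\log(m|\mathcal A|)}m}\Bigg).$$
For the stated $m$, this is at most $\epsilon$ and each $\kappa_t\sqrt H$ is at most $1/9$. The total failure probability is at most $\sum_t2/m_t\le4/m$. ∎

### D.3 Proof of Theorem 8

By Theorem 7, at a cost of $\epsilon/2$, we may assume that the support has $N=\widetilde{\mathcal O}(d^2H/\epsilon^2)$ states. The summary lists them. This determines $\mathcal X_0$, $\rho$ and $K$.

For $s$ in the support, let $p_s$ be the least power of two that is at least $\max\{\mathbb E_\rho P(s|\cdot),1/N\}$. Then $\sum_sp_s\le4$. Apply Lemma 6 to $f=P(s|\cdot)$ and $p=p_s$ to obtain functions $f_{s,j}$. For $0\le j<j_{\max}=\lceil\log_2(4dm)\rceil$, define a piece with state $s$ by
$$h_{s,j}=f_{s,j+1}-f_{s,j},\qquad b_{s,j}=dp_s2^{-j}.$$
Then $d\sum_sp_s\le B\le8d$. Moreover, $P^-\le P$, and each row of $P-P^-$ sums to at most $4d2^{-j_{\max}}\le1/m$.

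Choose $m=\widetilde{\mathcal O}(d^2H/\epsilon^2)$ so that $\kappa\sqrt H\le\epsilon/12$. Let $\widetilde P$ be $\widehat P$ with normalized rows. On the event of Lemma 4,
$$|\widehat P-\widetilde P|=|\widehat P1-1|\,\widetilde P\le\kappa\widetilde P.$$
By Lemma 3, $\widetilde P$ is then an $\epsilon/2$-model.

A drawn piece is specified by $s$, $j$, $p_s$ and its symbols. The expected number of symbols per draw is at most
$$\sum_{s,j}\frac{dp_s2^{-j}}B\cdot128\cdot2^j\iota\le128\,\iota\,j_{\max}.$$
By Markov's inequality, some outcome in the event of Lemma 4 uses $\mathcal O(m\iota j_{\max})$ symbols in total. Each nonblank symbol $y$ of a piece with state $s$ gives a transition $(y,s)$ of positive probability.

This proves the first claim. The second follows from Lemma 2 after halving $\epsilon$. ∎

## E Details of the Lower Bound

### E.1 Construction

**Parameters.** Let $\Gamma=\gamma/(1-\gamma)\ge1$. Choose the integer $p$ with $4\Gamma\le2^p<8\Gamma$. Let $q$ be the largest even integer such that, with $\ell=p+q$,
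$$768\,\epsilon\,q^3\ell\,2^{q/2}\le1.\tag{7}$$
Set
$$L=\lfloor\min\{C^*/16,\ d/4\}\rfloor,\qquad G=\lfloor d/(4q)\rfloor,\qquad M=LG2^{\ell-2}.$$

We have $\ell=\mathcal O(\log(H/\epsilon))$. For small $c$, the assumptions ensure that $q\ge4$, $L\ge1$, $G\ge1$ and $L+1+2p+2Gq\le d$. Maximality of $q$ gives $2^q=\Omega(\epsilon^{-2}q^{-6}\ell^{-2})$. Since $2^p\ge2H$, the number $M$ has the order claimed in Theorem 9.

**States and features.** Besides $s_0$, there are two kinds of states.

- The *offers* are the tuples $(i,g,a,z)\in[L]\times[G]\times\{\pm1\}^p\times\{\pm1\}^q$. We call $i$ the source, $g$ the group and $a$ the address.
- The *absorbing states* are $\mathrm{out}$, the triples $(0,j,\pm1)$ for $j\in[p]$, and the triples $(g,j,\pm1)$ for $g\in[G]$ and $j\in[q]$.

There is one feature coordinate for each source and one for each absorbing state. Any remaining coordinates are zero. The actions are $0,\dots,L$, with the following features.

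- At $s_0$, action $0$ has feature $e_{\mathrm{out}}$ and action $i\in[L]$ has feature $e_i$.
- At an absorbing state $o$, all actions have feature $e_o$.
- At an offer $(i,g,a,z)$, every nonzero action *waits* and has feature $e_i$. Action $0$ *accepts* and has feature
$$\frac1\ell\Big(\sum_{j\le p}e_{(0,j,a_j)}+\sum_{j\le q}e_{(g,j,z_j)}\Big).$$

**Kernels.** A string in $\{\pm1\}^M$ specifies a function $\xi_{i,g,a}:\{\pm1\}^{q-2}\to\{\pm1\}$ for each $(i,g,a)$. Put
$$\omega_{i,g,a}(z)=z_1z_2\,\xi_{i,g,a}(z_1z_3,\dots,z_1z_q).$$
This function is even in $z$ and has mean zero. For an absorbing state $o$, let $\psi_o$ be the point mass at $o$. For a source $i$, let
$$\psi_i(i,g,a,z)=\frac{1+\omega_{i,g,a}(z)}{G2^\ell},$$
and let $\psi_i$ vanish elsewhere. Then $\psi_i$ is a probability distribution, and it gives each pair $(g,a)$ mass $1/(G2^p)$.

A Hamming ball of radius $M/4$ contains at most an $e^{-M/8}$ fraction of the strings. So there are at least $e^{M/8}$ strings at pairwise distance at least $M/4$. Their kernels form $\mathcal F$.

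**Rewards.** A reward $\langle\varphi,\theta\rangle$ is specified by a source $i$, an address $a^\circ$, vectors $y^1,\dots,y^G\in\{\pm1\}^q$ and a number $\theta_i\in[0,1]$. The other sources have $\theta_{i'}=0$. With $u_0=(p+q/2)/\ell\ge1/2$, set
$$\theta_{\mathrm{out}}=u_0,\qquad\theta_{(0,j,\varsigma)}=\mathbb I\{\varsigma=a^\circ_j\},\qquad\theta_{(g,j,\varsigma)}=\frac12+\frac{\varsigma y_j^g}{4q}.$$
The features are probability vectors, so the reward lies in $[0,1]$.

### E.2 Values and Coverage

Writing $\operatorname{dist}$ for Hamming distance, the value of accepting an offer is
$$u=u_0+\frac1\ell\Big(\frac{\langle z,y^g\rangle}{4q}-\oper{dist}(a,a^\circ)\Big).$$
Offers with $a\ne a^\circ$ have $u\le u_0-3/(4\ell)$. Hence, with $z$ uniform,
$$F:=\mathbb E_{\psi_i}(u-u_0)_+=\frac1{4q\ell2^p}\cdot\frac1G\sum_g\mathbb E_z\big[(1+\omega_{i,g,a^\circ}(z))\langle z,y^g\rangle_+\big].\tag{8}$$
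In particular, $\Gamma F\le1/(16\ell)$. The same bound holds for every other source.

The optimal value $v_i$ of an action with feature $e_i$ satisfies $v_i=(1-\gamma)\theta_i+\gamma\mathbb E_{\psi_i}\max\{v_i,u\}$. Equivalently, it is the root of
$$\Phi(v)=\theta_i+\Gamma\,\mathbb E_{\psi_i}(u-v)_+-v.$$
This function has slope at most $-1$. For $v\ge u_0-3/(4\ell)$, only offers with address $a^\circ$ contribute, so there its slope is at least $-1-\Gamma2^{-p}\ge-5/4$.

For a source $i'\ne i$, the corresponding function is negative at $u_0$, so $v_{i'}<u_0$. The following policy is therefore optimal. If $v_i\le u_0$, it plays action $0$ at $s_0$. Otherwise it enters source $i$, accepts when $u>v_i$, and waits with action $1$. It plays action $0$ at absorbing states.

Let $\mu_B$ be the average of the uniform distributions on the four sets below. In each case we bound the ratio of this policy's occupancy measure to $\mu_B$.

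1. *The pairs at $s_0$, together with $(\mathrm{out},0)$.* The ratio is at most $4(L+2)$.
2. *The offers, with actions $0$ and $1$.* An offer has occupancy at most its $\psi_i$-mass, which is at most $2/(G2^\ell)$. The ratio is at most $16L$.
3. *The states $(0,j,\varsigma)$, with action $0$.* Each has occupancy at most $1/\ell$. The ratio is at most $8$.
4. *The states $(g,j,\varsigma)$ for $g\in[G]$, with action $0$.* Only offers with address $a^\circ$ are accepted. By (1), each of these states has occupancy at most $\Gamma/(G2^p\ell)\le1/(4G\ell)$. The ratio is at most $2$.

Since $16L\le C^*$, all these tasks are $C^*$-covered under every $P\in\mathcal F$.

### E.3 Separating the Kernels

In this section, $\|\cdot\|_2$ is the $L_2$ norm for the uniform distribution on the hypercube.

**Lemma 13.** Let $q\ge4$ be even, and let $h:\{\pm1\}^q\to\mathbb R$ be an even function with mean zero. Then $D(y)=\mathbb E_z[h(z)\langle z,y\rangle_+]$ satisfies
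$$\max D-\min D\ge2^{-q/2}q^{-2}\|h\|_2.$$

**Proof.** Let $f(z)=(z_1+\dots+z_q)_+$ and $\chi_S(z)=\prod_{j\in S}z_j$. Then $D=\sum_S\widehat h(S)\widehat f(S)\chi_S$, and only nonempty sets of even size contribute. As $D$ has mean zero, $\max D-\min D\ge\|D\|_2$. By Parseval's identity, it suffices to show $|\widehat f(S)|\ge2^{-q/2}q^{-2}$ for these sets.

By symmetry, take $S=\{1,2\}\cup T$ with $T\subseteq\{3,\dots,q\}$ and $|T|=2r$. Write $q-2=2k$ and $t=\sum_{j>2}z_j$, which is an even integer. Averaging $z_1z_2f(z)$ over $z_1,z_2$ gives
$$\tfrac14\big[(t+2)_+-2t_++(t-2)_+\big]=\tfrac12\,\mathbb I\{t=0\}.$$

When $t=0$, the sum of $\chi_T(z)$ over all sets $T$ of size $2r$ is the coefficient of $X^{2r}$ in $(1+X)^k(1-X)^k$. This coefficient is $(-1)^r\binom kr$. By symmetry again,
$$|\widehat f(S)|=\frac12\Pr(t=0)\binom kr\Big/\binom{2k}{2r}.$$

Let $\mathsf h\le1$ be the binary entropy of $r/k$. Then $\binom kr\ge2^{k\mathsf h}/(k+1)$ and $\binom{2k}{2r}\le2^{2k\mathsf h}$, so the ratio of the binomial coefficients is at least $2^{-k}/(k+1)$. Together with $\Pr(t=0)\ge1/q$, this proves the claim. ∎

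**Lemma 14.** For any two distinct members of $\mathcal F$, some reward of the above form has $v_i\ge u_0+2.4\epsilon$ under one and $v_i\le u_0-2.4\epsilon$ under the other.

**Proof.** By averaging, there is a pair $(i,a^\circ)$ for which the two strings differ on at least a quarter of the associated bits. Let $\eta_g$ be the fraction of differing bits in group $g$, and let $h_g$ be the difference of the two functions $\omega_{i,g,a^\circ}$. Then $\|h_g\|_2=2\sqrt{\eta_g}\ge2\eta_g$, so $\frac1G\sum_g\|h_g\|_2\ge1/2$.

Let $D_g$ correspond to $h_g$ as in Lemma 13. Choose every $y^g$ to maximize $D_g$, or every $y^g$ to minimize it. One of these two choices gives
$$\Big|\frac1G\sum_gD_g(y^g)\Big|\ge\frac{2^{-q/2}}{4q^2}.$$
Let $F,F'$ be the resulting values of (8). Since $\Gamma2^{-p}>1/8$, inequality (7) gives
$$\Gamma|F-F'|\ge\frac{2^{-q/2}}{128q^3\ell}\ge6\epsilon.$$

Set $\theta_i=u_0-\Gamma(F+F')/2\in[0,1]$. The two values of $\Phi(u_0)$ have opposite signs, and their magnitudes lie between $3\epsilon$ and $1/(32\ell)$. Since the slope of $\Phi$ is at most $-1$, each root lies within $1/(32\ell)$ of $u_0$. In this range the slope is at least $-5/4$. The roots therefore lie on opposite sides of $u_0$, at distance at least $2.4\epsilon$. ∎

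### E.4 Proof of Theorem 9

**(a)** If $v_i\ge u_0+2.4\epsilon$, every initial action other than $i$ loses at least $2.4\epsilon$. An $\epsilon$-optimal policy then plays $i$ at $s_0$ with probability greater than $1/2$. If $v_i\le u_0-2.4\epsilon$, it plays $i$ with probability less than $1/2$.

Fix the randomness of the decoder. By Lemma 14, each bit string succeeds for at most one member of $\mathcal F$. Hence summaries of at most $k$ bits have average success probability at most $2^{k+1}e^{-M/8}$. This forces $k=\Omega(M)$.

**(b)** The kernel is determined by the set of offers that have positive probability. There are $2M$ of them. Each is the next state of a sample from $\mu_B$ with probability $\Omega(1/M)$. A union bound shows that all of them appear within $\mathcal O(M\log M)$ samples with probability at least $1/2$.

**(c)** Suppose every member has a sparsifier with at most $m\le|\mathcal S|$ states that is an $\epsilon/4$-model. In this family, each $w_s\psi(s)$ is a known coordinate vector times a number in $[0,1]$. Store the retained states and these numbers to precision $\epsilon/(4Hm)$.

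The decoder chooses any kernel of this form that agrees with the record. Its rows are within $\epsilon/(4H)$ in $\ell_1$ of those of the sparsifier. By the value difference identity in Appendix D.1, it is an $\epsilon/2$-model. Lemma 2 now gives a summary of $\mathcal O(m\log(|\mathcal S|H/\epsilon))$ bits that $\epsilon$-solves all tasks. Part (a) completes the proof. ∎

## F Details in the Offline Constrained RL Setting

### F.1 Proof of Theorem 10

**Recording the coverage.** Let $\varphi_k=\varphi(x_k)$ and $\Lambda=\sum_k\varphi_k\varphi_k^T$. We write $\|v\|_{\Lambda^{-1}}^2=v^T\Lambda^\dagger v$ for $v$ in the range of $\Lambda$, and $\|v\|_{\Lambda^{-1}}=\infty$ otherwise.

We use leverage score sampling [6]. Keep each term of $\Lambda$ independently with a probability of at least $\min\{1,c_1\|\varphi_k\|_{\Lambda^{-1}}^2\log(2d)\}$, and weight it by the inverse of that probability. For a large constant $c_1$, the sum $\Lambda'$ satisfies $\Lambda/2\preceq\Lambda'\preceq2\Lambda$ with probability at least $3/4$.

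Take the probabilities to be the least admissible powers of two in $[1/n,1]$. The leverage scores sum to at most $d$, so some such $\Lambda'$ has $\mathcal O(d\log(2d))$ terms. The encoder chooses one using only $x_1,\dots,x_n$ and stores it in $\widetilde{\mathcal O}(d)$ bits.

For an integer $\beta$ fixed below, define
$$\alpha(x)=\min\{1,\ 6\beta\|\varphi(x)\|_{(\Lambda')^{-1}}\},\qquad\varphi'(x)=\big((1-\alpha(x))\varphi(x),\ \alpha(x)\big).$$
Let $\mathcal V^+$ be the class $\mathcal V$ for the concatenated features $(\varphi,\varphi')$. This class does not depend on the next states in the dataset.

**Fitting a kernel.** Call a kernel $\bar P$ *consistent* if it is linear in $\varphi$ and
$$\Big\|\sum_k\varphi_k\big(V(s_k')-\bar PV(x_k)\big)\Big\|_{\Lambda^{-1}}\le\beta\qquad\text{for all }V\in\mathcal V^+.$$
The left side is the Euclidean norm of the projection of the residual vector onto a subspace of dimension at most $d$.

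Condition on $x_1,\dots,x_n$. Apply Hoeffding's inequality over a $1/2$-net of the unit sphere of that subspace and a $1/n$-net of $\mathcal V^+$ from Lemma 12. This shows that $P$ is consistent with probability at least $1-\delta/2$ for
$$\beta=\mathcal O\Big(\sqrt{d\log(2n|\mathcal S||\mathcal A|)+\log(1/\delta)}\Big).$$
Assume this event, and let the encoder choose any consistent $\bar P$. For $V\in\mathcal V^+$, we have $(\bar P-P)V=\langle\varphi,v\rangle$ with $\|v\|_\Lambda\le2\beta$. Therefore
$$|(\bar P-P)V(x)|\le2\beta\|\varphi(x)\|_{\Lambda^{-1}}\le\alpha(x)/2\qquad\text{whenever }\alpha(x)<1.\tag{9}$$

Add an absorbing state $\bot$ with feature $\varphi'=(0,1)$, and set
$$P'(\cdot|x)=(1-\alpha(x))\bar P(\cdot|x)+\alpha(x)\delta_\bot.$$
This kernel is linear in $\varphi'$. For a reward $r$, put $\bar r=(1+r)/2$ and $r'=(1-\alpha)\bar r$, with $r'=0$ at $\bot$. Then $r'$ is a reward for the features $\varphi'$.

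**Pessimism.** Let $\pi$ be greedy for $\varphi'$, and let $V,Q$ be its value functions for $(P,\bar r)$. Then $V\in\mathcal V^+$ and $Q\ge1/2$. Extend $V$ by $V(\bot)=0$. By (9),
$$(1-\gamma)r'+\gamma P'V\le(1-\alpha)(Q+\alpha/2)\le Q.$$
Iterating the monotone Bellman operator of $\pi$ under $P'$ gives
$$J_{r'}^{P'}(\pi)\le J_{\bar r}^P(\pi).\tag{10}$$

**Near Optimality.** Let $V'$ be the optimal value function for $(P',r')$. It vanishes at $\bot$, and its restriction to $\mathcal S$ lies in $\mathcal V^+$. By (9), every $x=(s,a)$ satisfies
$$V'(s)\ge(1-\alpha)\big((1-\gamma)\bar r+\gamma\bar PV'\big)\ge(1-\gamma)\bar r+\gamma PV'-\tfrac32\alpha.$$
Let $\pi^*$ be any policy with $\mu^{\pi^*}\le C^*\mu_B$. Average over $\mu^{\pi^*}$, and use (1) and Jensen's inequality. This gives
$$V'(s_0)\ge J_{\bar r}^P(\pi^*)-\tfrac32H\sqrt{C^*\,\mathbb E_{\mu_B}\alpha^2}.\tag{11}$$

To bound the last term, note that $\alpha^2\le72\beta^2\min\{1,\|\varphi\|_{\Lambda^{-1}}^2\}$. If $\Lambda$ is formed from $n'$ samples and $\varphi$ is a fresh one, this minimum is at most twice the leverage score of the fresh sample among all $n'+1$. By exchangeability, its expectation is at most $2d/(n'+1)$.

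Split the data into $R=\lceil\log_2(2/\delta)\rceil$ blocks of size $\lfloor n/R\rfloor$. By Markov's inequality, each block alone gives a $\mu_B$-average of at most $4dR/n$ with probability at least $1/2$. Adding the other blocks can only decrease this average. Hence, with probability at least $1-\delta/2$,
$$\mathbb E_{\mu_B}\alpha^2\le288\beta^2dR/n.$$
For the stated $n$, the error term in (11) is at most $\epsilon_1=\epsilon/6$.

**Decoding.** The summary contains $\Lambda'$, $\beta$ and the description from Theorem 8 of an $\epsilon_1$-model $\widetilde P$ of $P'$. The first two items determine $\varphi'$. Given a task, the decoder solves
$$\max\ J_{r_0'}^{\widetilde P}\quad\text{subject to}\quad J_{r_i'}^{\widetilde P}\ge\frac{1+\tau_i}2-2\epsilon_1,\quad i\in[I],$$
over mixtures of policies that are greedy for $\varphi'$.

Suppose the task is $C^*$-covered. Apply (11) to every convex combination of $r_0,\dots,r_I$. The maps $r\mapsto\bar r$ and $r\mapsto r'$ are affine, and $V'(s_0)$ is attained by a greedy policy. By the minimax theorem, a single mixture satisfies
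$$J_{r_i'}^{P'}\ge J_{\bar r_i}^P(\pi^*)-\epsilon_1\qquad\text{for all }i=0,\dots,I.$$
The decoder's problem is therefore feasible, with optimal value at least $J_{\bar r_0}^P(\pi^*)-2\epsilon_1$.

Passing from $\widetilde P$ to $P'$ costs a further $\epsilon_1$. By (10), passing from $P'$ to $P$ costs nothing. Since $r=2\bar r-1$, the output $6\epsilon_1$-solves the task. The two events used above do not depend on the task, which completes the proof. ∎

### F.2 Proof of Theorem 11

Take the family $\mathcal F$ with $C^*=4d$. Let $\Theta$ be the set of rewards produced by the proof of Lemma 14. By (8), $4q\ell G2^\ell F$ is an integer between $0$ and $2qG2^q$. Hence
$$|\Theta|\le L\,2^{p+Gq}(4qG2^q+1),\qquad\log|\Theta|=\mathcal O(d).$$

For $P\in\mathcal F$ and $\theta\in\Theta$, define an MDP with discount factor $\sqrt\gamma$. Add states $1,\dots,d$ and two absorbing states, *good* and *bad*.

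- From an old pair $x$, follow $P$ with probability $\sqrt\gamma$. Otherwise move to a new state $j$ drawn from the probability vector $\varphi(x)$.
- From state $j$, move to good with probability $\theta_j$ and to bad otherwise.
- The reward is $1$ at good and $0$ elsewhere.

With one-hot features on the new states, this MDP is linear in dimension $2d+2$. Its features and its reward do not depend on $P$ or $\theta$. Summing over the time at which the old states are left shows that a policy $\pi$ has value
$$\frac\gamma{1+\sqrt\gamma}\,J^P_{\langle\varphi,\theta\rangle}(\pi).$$
The factor is at least $1/4$. So an $\epsilon/4$-optimal policy is $\epsilon$-optimal for $(P,\theta)$.

Let $\mu_1=\mu_B$, and let $\mu_2$ be uniform on the new states with action $0$. The occupancy of each old pair is its former occupancy divided by $1+\sqrt\gamma$. The task is therefore $\mathcal O(d)$-covered. The law of the first batch depends only on $P$, and that of the second only on $\theta$.

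Suppose the learner carries $k$ bits between the batches. An encoder that knows $P$ runs it on $R=\mathcal O(\log|\Theta|)=\mathcal O(d)$ independent first batches and stores the $R$ memory states. For each $\theta\in\Theta$, a decoder simulates independent second batches and completes the runs. It then takes a majority vote on whether the output plays the source $i$ of $\theta$ at $s_0$ with probability greater than $1/2$.

By Hoeffding's inequality and a union bound, with probability at least $1/2$, the votes give the sign of $v_i-u_0$ for all $\theta$ with $|v_i-u_0|\ge2.4\epsilon$. By Lemma 14, no collection of votes is correct for two members of $\mathcal F$. The counting argument of Theorem 9(a) gives $Rk=\Omega(M)$, and hence $k=\widetilde\Omega(dH/\epsilon^2)$. ∎
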